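\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep}

\newcommand{\mcE}{\mathcal{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}_n}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Short Proof of Consensus and Polarization\\ in the Affine Boomerang Model with One or Two Factions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the affine boomerang model of Cisneros-Velarde, Chan and Bullo, random pairs of neighbors meet: friends move toward each other, and enemies move toward opposite ends of the opinion interval. Their main theorem concerns connected networks of at least three agents in which the friendships form one or two connected factions and enemies belong to different factions. It asserts almost sure consensus for one faction and almost sure polarization for two. We prove both statements by one elementary argument, in which a greedy choice of edges lowers a weighted sum of squares by at least a fixed amount per step. No convergence theorem is invoked, and the consensus value is found explicitly. Under the literal rule for tied opinions, polarization fails for exactly one initial condition, in which all agents start at the upper end. If tied enemies move apart instead, there is no exception.
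\end{abstract}

\section{Introduction}

Models of opinion dynamics on signed graphs describe a population in which some relationships are friendly and others hostile. A recurring conclusion is that \emph{structural balance}~\cite{CH}, the division of the population into at most two camps with friendship inside and hostility across, is eventually reflected in the opinions. Altafini~\cite{A} showed this for a linear model, in which reversing the sign of the opinions of one camp turns the dynamics into ordinary averaging.

A second family of models confines opinions to an interval and lets enemies repel each other. Shi et al.~\cite{SPJBJ} proved clustering at the endpoints for balanced networks when the repulsion is sufficiently strong; see also~\cite{SAB}. Cornacchia, Singer and Abbe~\cite{CSA} treated a model in which the distance between two opinions decides whether they attract or repel. Cisneros-Velarde, Chan and Bullo~\cite{CCB} introduced the \emph{affine boomerang model}. Their main result, \cite[Theorem~3.1]{CCB}, gives consensus for one faction and polarization for two, with arbitrary self-weights in $(0,1)$. A change of signs does not make this model linear, because the direction in which an agent is repelled depends on the current opinions.

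In this paper we give a short, self-contained proof of that theorem. The idea is to fix a single negative edge and give it priority. We select it whenever its two agents are not close to opposite ends of the interval. Otherwise, we select any positive edge whose agents noticeably disagree. Under this rule the two enemies never exchange order, so a weighted squared distance to one fixed polarized state drops at every step. The rule therefore stops after a bounded number of steps, and it can stop only near that state. With one faction, the same argument runs without the negative edge.

The proof also makes the statement more precise in two ways. The consensus value, described as random in~\cite{CCB}, is a deterministic weighted average. Moreover, if the update rule is read literally at ties, one initial condition has to be excluded from the polarization statement (Remark~\ref{rem:ties}). We prove polarization from all the others.

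Finally, we compare our argument with the one in~\cite{CCB}, the only earlier proof known to us. That proof has four parts. It quotes a theorem on products of random stochastic matrices to get consensus, deduces a proximity lemma, shows that the factions eventually become separated, and then argues that separated factions converge to the endpoints. Its third part needs edge sequences whose length is bounded independently of the state, a bound that the proximity lemma does not state. Here one deterministic lemma, with an explicit bound, and one probability estimate cover both cases.

The general tools we use are not new. The reduction of a random system to the design of a control sequence appears in Chen~\cite{C} and in Chen, Su, Mei and Bullo~\cite[Lemma~5]{CSMB}, who also bound the length of their sequence with a decreasing potential. The strategy of reaching an absorbing set is used in~\cite{CCB} itself, and related arguments appear in~\cite{SPJBJ,GKT}. Sums of squares are standard in the analysis of gossip algorithms~\cite{BGPS}, and gossip that converges to weighted averages is studied in~\cite{LR,CBL}. Measuring each agent's distance to the endpoint of its own faction is in the spirit of Altafini's change of signs. Our contribution is the priority rule, which makes the sum of squares usable in the presence of repulsion.

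\section{The model}

Let $G=(\{1,\dots,n\},\mcE_+\cup\mcE_-)$ be an undirected graph whose edges are divided into \emph{positive} edges $\mcE_+$ and \emph{negative} edges $\mcE_-$. Its vertices are called \emph{agents}. We write $G_+=(\{1,\dots,n\},\mcE_+)$, and $\one$ for the vector of ones. The next two definitions restate those of~\cite{CCB}.

\begin{definition}[Sign arrangement property]
The graph $G$ has the \emph{$k$-sign arrangement property} if it is connected, $n\geq3$, the graph $G_+$ has $k$ connected components, and no negative edge has both ends in the same component. These components are the \emph{factions}.
\end{definition}

\begin{definition}[Affine boomerang model]
Fix $o_{\min}<o_{\max}$, self-weights $a_1,\dots,a_n\in(0,1)$, and an opinion vector $x(0)\in[o_{\min},o_{\max}]^n$. At each time $t=0,1,\dots$ one edge is selected, independently of the past, with $\{i,j\}$ having probability $p_{ij}>0$. Each end $i$ of the selected edge, with $j$ denoting the other end, moves to
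\begin{equation}\label{eq:model}
x_i(t+1)=a_ix_i(t)+(1-a_i)\cdot
\begin{cases}
x_j(t) & \text{if }\{i,j\}\in\mcE_+,\\
o_{\min} & \text{if }\{i,j\}\in\mcE_-\text{ and }x_i(t)<x_j(t),\\
o_{\max} & \text{if }\{i,j\}\in\mcE_-\text{ and }x_i(t)\geq x_j(t).
\end{cases}
\end{equation}
The remaining opinions do not change.
\end{definition}

\begin{remark}[Ties]\label{rem:ties}
Under~\eqref{eq:model}, two enemies with equal opinions both move toward $o_{\max}$. Hence $o_{\max}\one$ is a fixed point and cannot polarize, although it is not excluded in~\cite[Theorem~3.1]{CCB}. One may instead send one of two tied enemies toward $o_{\max}$ and the other toward $o_{\min}$, by any fixed convention. In that case we say that \emph{ties are split}. Our proof covers both versions.
\end{remark}

Throughout, we use the constants
\[
w_i=\frac1{1-a_i},\qquad W=\sum_{i=1}^n w_i,\qquad a=\min_i a_i,\qquad p=\min_{\{i,j\}\in\mcE_+\cup\mcE_-}p_{ij}.
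\]

\section{Model analysis}

\subsection{Theoretical results}

\begin{theorem}[Consensus and polarization]\label{thm}
Let $G$ have the $k$-sign arrangement property, and let $x(t)$ follow the affine boomerang model from $x(0)\in[o_{\min},o_{\max}]^n$.
\begin{enumerate}[label=(\roman*)]
\item If $k=1$, then almost surely $x(t)\to c\one$, where $c=\frac1W\sum_i w_ix_i(0)$.
\item If $k=2$ and $x(0)\neq o_{\max}\one$, then almost surely all opinions in one faction tend to $o_{\min}$ and all opinions in the other tend to $o_{\max}$. If ties are split, this holds for every $x(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale so that $[o_{\min},o_{\max}]=[0,1]$. We define a set $X$ that the process never leaves and a set $Z$ of \emph{targets}.
\begin{itemize}
\item If $k=1$, all edges are positive. Selecting $\{i,j\}$ adds $x_j-x_i$ to $w_ix_i$ and subtracts it from $w_jx_j$. Let $X=\{x\in[0,1]^n:\sum_iw_ix_i=Wc\}$ and $Z=\{c\one\}$.
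\item If $k=2$, note that an opinion below $1$ stays below $1$, since $a_i>0$. Let $X=[0,1]^n\setminus\{\one\}$, or $X=[0,1]^n$ if ties are split. Let $Z$ consist of the indicator vectors of the two factions.
\end{itemize}
We must show that $x(t)$ converges to a target almost surely. The following deterministic lemma is proved in the appendix.

\begin{lemma}[Steering in bounded time]\label{lem}
Let $0<\delta<a$ and $L=n+\lceil W/(a\delta^2)\rceil$. From every state in $X$, some sequence of at most $L$ edges leads into one of the boxes
\[
B_z=\{x\in[0,1]^n:\|x-z\|_\infty\leq n\delta\},\qquad z\in Z.
\]
\end{lemma}

Take $0<\delta<a$ with $n\delta<1/2$. Then the boxes are disjoint, and the process cannot leave a box $B_z$. Indeed, on a positive edge $\{i,j\}$ we have $z_i=z_j$, so the errors $x_i-z_i$ and $x_j-z_j$ are replaced by convex combinations of the two. On a negative edge, the agent with target $1$ is above $1/2$ and the agent with target $0$ is below $1/2$, so each error is multiplied by that agent's self-weight.

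Whatever has happened up to a given time, the next selections follow the sequence of Lemma~\ref{lem} for the current state with probability at least $p^L$. Therefore
\begin{equation}\label{eq:tail}
\prob\Big[x(mL)\notin\bigcup_{z\in Z}B_z\Big]\leq(1-p^L)^m,\qquad m=1,2,\dots
\end{equation}
So, almost surely, the process enters a box and stays there. Apply this along a sequence $\delta\downarrow0$. The boxes around each target are nested and those around different targets are disjoint, so the target is the same for every $\delta$ in the sequence. Hence $x(t)$ converges to it.
\end{proof}

Randomness enters only through~\eqref{eq:tail}. Thus the theorem remains true for dependent selections, provided that at each time every edge has conditional probability at least some fixed $p>0$ given the past. Inequality~\eqref{eq:tail} is also an explicit, though crude, bound on the time needed to approach the limit, and it is uniform over the initial conditions allowed in the theorem.

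\subsection{A numerical illustration}

The following example is not needed for the proof. Take three agents with opinions in $[0,1]$ and self-weights $1/2$, a positive edge $f=\{1,2\}$, and a negative edge $e=\{2,3\}$. With $\delta=1/8$ and the literal rule~\eqref{eq:model}, the construction in the appendix gives
\begin{align*}
(0,0,0)&\xrightarrow{e}(0,\tfrac12,\tfrac12)\xrightarrow{f}(\tfrac14,\tfrac14,\tfrac12)
\xrightarrow{e}(\tfrac14,\tfrac18,\tfrac34)\xrightarrow{e}(\tfrac14,\tfrac1{16},\tfrac78)\\
&\xrightarrow{e}(\tfrac14,\tfrac1{32},\tfrac{15}{16})\xrightarrow{f}(\tfrac9{64},\tfrac9{64},\tfrac{15}{16})
\xrightarrow{e}(\tfrac9{64},\tfrac9{128},\tfrac{31}{32}).
\end{align*}
The first two steps break the tie, and each later step lowers the squared distance to $(0,0,1)$. The state $(0,\frac34,\frac12)$ shows why $e$ is given priority. Selecting $f$ there yields $(\frac38,\frac38,\frac12)$, which reverses the order of the two enemies and hence the direction of their repulsion.

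\section{Conclusion}

Consensus for one faction and polarization for two follow from the same greedy descent of a weighted sum of squares. The only exception is the fixed point $o_{\max}\one$ created by the literal rule for ties. The steering sequences have length polynomial in $n$, $W$, $1/a$ and $1/\delta$, but~\eqref{eq:tail} waits for one of them to occur by chance. Our argument therefore does not determine the true order of the polarization time, which is a natural subject for further work.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem}]
We write $x$ for the current state. If $k=1$, put $z=c\one$ and go to Step~2.

\medskip\noindent
\emph{Step 1: choosing the target when $k=2$.}
Since $G$ is connected, it has a negative edge $e=\{u,v\}$. We first obtain $x_u\neq x_v$ in at most $n$ steps. If $x$ is constant, select $e$. This makes $x$ nonconstant: some third agent does not move, while $u$ or $v$ does, because $x\neq\one$ or ties are split. Now suppose that $x$ is nonconstant and $x_u=x_v=\theta$. Every agent is in the faction of $u$ or of $v$, so there is a shortest path in $G_+$ from $\{i:x_i\neq\theta\}$ to $\{u,v\}$. All its vertices after the first have opinion $\theta$, and selecting its edges in order moves each of them off $\theta$ in turn. The path lies in one faction, so exactly one of $x_u,x_v$ changes.

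Name the ends of $e$ so that $x_u>x_v$, and let $z$ be the indicator vector of the faction of $u$.

\medskip\noindent
\emph{Step 2: the rule.}
Repeat the following until neither instruction applies.
\begin{enumerate}[label=(R\arabic*),leftmargin=3.5em]
\item If $k=2$ and $x_u-x_v<1-\delta$, select $e$.
\item Otherwise, select any positive edge $\{i,j\}$ with $|x_i-x_j|>\delta$.
\end{enumerate}
When $k=2$, the inequality $x_u>x_v$ persists. Instruction (R1) can only widen the gap $x_u-x_v$. Instruction (R2) is used only when the gap is at least $1-\delta$, and it moves at most one of $u,v$, by at most $1-a$. It thus leaves a gap of at least $a-\delta>0$.

\medskip\noindent
\emph{Step 3: the rule stops.}
Put $y=x-z$ and $V=\sum_iw_iy_i^2$, so that $0\leq V\leq W$. When $k=2$, we have $|y_u|+|y_v|=1-(x_u-x_v)$. Since $x_u>x_v$, instruction (R1) multiplies $y_u$ by $a_u$ and $y_v$ by $a_v$. It lowers $V$ by
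\[
(1+a_u)y_u^2+(1+a_v)y_v^2\;\geq\;2a(y_u^2+y_v^2)\;\geq\;a(|y_u|+|y_v|)^2\;>\;a\delta^2.
\]
For (R2), let $h=x_j-x_i$, which equals $y_j-y_i$ because $z_i=z_j$. The update adds $h/w_i$ to $y_i$ and subtracts $h/w_j$ from $y_j$. It lowers $V$ by
\[
2h(y_j-y_i)-\frac{h^2}{w_i}-\frac{h^2}{w_j}\;=\;(a_i+a_j)h^2\;>\;a\delta^2.
\]
Hence the rule stops after at most $W/(a\delta^2)$ steps, and at most $L$ edges are selected in all.

\medskip\noindent
\emph{Step 4: the final state lies in $B_z$.}
When the rule stops, opinions differ by at most $\delta$ across each positive edge, and so by at most $(n-1)\delta$ within each faction. If $k=1$, then $c$ is a weighted average of the current opinions, because $x\in X$. If $k=2$, then $x_u\geq1-\delta$ and $x_v\leq\delta$, because (R1) does not apply. In both cases $\|x-z\|_\infty\leq n\delta$.
\end{proof}

\begin{thebibliography}{12}

\bibitem{A}
C.~Altafini.
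Consensus problems on networks with antagonistic interactions.
\emph{IEEE Transactions on Automatic Control}, 58(4):935--946, 2013.

\bibitem{BGPS}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah.
Randomized gossip algorithms.
\emph{IEEE Transactions on Information Theory}, 52(6):2508--2530, 2006.

\bibitem{CH}
D.~Cartwright and F.~Harary.
Structural balance: A generalization of Heider's theory.
\emph{Psychological Review}, 63(5):277--293, 1956.

\bibitem{C}
G.~Chen.
Small noise may diversify collective motion in Vicsek model.
\emph{IEEE Transactions on Automatic Control}, 62(2):636--651, 2017.

\bibitem{CSMB}
G.~Chen, W.~Su, W.~Mei, and F.~Bullo.
Convergence properties of the heterogeneous Deffuant--Weisbuch model.
arXiv:1901.02092.

\bibitem{CBL}
X.~Chen, M.-A. Belabbas, and J.~Liu.
Gossip over holonomic graphs.
arXiv:2102.08853.

\bibitem{CCB}
P.~Cisneros-Velarde, K.~S. Chan, and F.~Bullo.
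Polarization and fluctuations in signed social networks.
\emph{IEEE Transactions on Automatic Control}, 66:3789--3793, 2021.
Our numbering and comments refer to the 2019 preprint, arXiv:1902.00658.

\bibitem{CSA}
E.~Cornacchia, N.~Singer, and E.~Abbe.
Polarization in attraction-repulsion models.
arXiv:2006.05251.

\bibitem{GKT}
J.~Gaitonde, J.~Kleinberg, and \'E.~Tardos.
Polarization in geometric opinion dynamics.
arXiv:2106.12459.

\bibitem{LR}
N.~Loizou and P.~Richt\'arik.
Revisiting randomized gossip algorithms: General framework, convergence rates and novel block and accelerated protocols.
arXiv:1905.08645.

\bibitem{SAB}
G.~Shi, C.~Altafini, and J.~S. Baras.
Dynamics over signed networks.
\emph{SIAM Review}, 61(2):229--257, 2019.

\bibitem{SPJBJ}
G.~Shi, A.~Proutiere, M.~Johansson, J.~S. Baras, and K.~H. Johansson.
The evolution of beliefs over signed social networks.
\emph{Operations Research}, 64(3):585--604, 2016.

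\end{thebibliography}
\end{document}
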